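\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}^2}
\newcommand{\T}{^\intercal}

\begin{document}
\title{Sharp Guarantees for Greedy q-Space Sampling at Every Prior and Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse diffusion imaging estimates a function on the sphere from a few noisy samples. Consagra, Venkataraman and Zhang choose the sampling directions greedily under a Gaussian process prior, and bound the fraction of the optimal error reduction that is attained. Their bound and the stronger general bounds for Bayesian A-optimal design all tend to zero with the noise level. This paper gives a guarantee that depends on neither the noise nor the prior. With $J$ spherical harmonics and a sufficiently dense candidate grid, $M$ greedy samples attain at least a fraction $1-\exp(-\min\{1,2\sqrt M/(\sqrt M+\sqrt J)\})$ of the optimum. A design shared by any number of voxels attains at least $1-\exp(-M/(M+J))$. Matching priors show that the worst-case ratio for one voxel is $(2+o(1))\sqrt{M/J}$ on every such grid with $n$ points, provided $\log n\ll M\ll J$. Over the class of orthonormal bases covered by the guarantee, no polynomial-time algorithm improves the constant $2$ unless the Gap Exponential Time Hypothesis fails. For harmonics of order eight and 15 directions, the one-voxel guarantee exceeds $52\%$.
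\end{abstract}

\section{Introduction}

In high angular resolution diffusion imaging (HARDI), each gradient direction gives one noisy evaluation of the diffusion signal in every voxel. Scan time limits the number of directions, so their placement matters. Consagra, Venkataraman and Zhang \cite{cvz} learn a Gaussian process prior from historical scans and seek the $M$ directions that most reduce the expected integrated squared error. Their greedy design selector (GDS) adds one direction at a time. Let $g$ denote the error reduction, $\widehat P_m$ the design after $m$ greedy steps, and $P_M^*$ an optimal design. Their main theorem states that, for one voxel,
\begin{equation}\label{eq:old}
g(\widehat P_m)\ge\bigl(1-e^{-m/D_0}\bigr)g(P_M^*),\qquad
D_0=M\Bigl(\frac{\rho_1}{\rho_K}+\frac{m\rho_1\lambda_\psi^*}{\sigma^2}\Bigr).
\end{equation}
Here $\rho_1\ge\dots\ge\rho_K>0$ are the prior eigenvalues, $\lambda^*_\psi$ is the largest squared norm of the vector of eigenfunctions at a candidate direction, and $\sigma^2$ is the noise variance. The bound becomes vacuous as the scanner improves or as smaller eigenvalues are retained. It also does not cover a design shared by many voxels, which is what an acquisition requires. We therefore ask: {\bf what does greedy sampling guarantee for every prior and every noise level, and can an efficient method guarantee more?}

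Greedy variance reduction has mostly been studied through approximate submodularity \cite{dk11,bian,chamon}. Harshaw et al.\ \cite{harshaw} prove a bound that replaces $D_0$ by $M(1+\rho_1\lambda_\psi^*/\sigma^2)$. Mussmann \cite{mussmann} bounds the remaining error, with a factor that is linear in the largest pointwise signal to noise ratio. These guarantees also deteriorate as $\sigma\to0$. Rounding a convex relaxation gives nearly optimal designs when the budget is well above the effective dimension \cite{dlm}, but sparse budgets need not meet this condition.

For one voxel and no noise, the problem is a form of column subset selection. Altschuler et al.\ \cite{altschuler} analyze the greedy method in terms of the conditioning of the optimal columns, and Fornace and Lindsey \cite{fl} compare it with determinantal sampling. The closest antecedent of our argument is the averaging step in adaptive sampling \cite{drvw,cetw}, which shows that some column of a covariance matrix $C$ removes at least $\tr C^2/\tr C$ of its trace. The noiseless one-voxel case of our guarantee can be deduced from that fact. The additional work here concerns noise, shared designs and optimality.

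Our approach uses a feature of the imaging problem that the general bounds ignore: the error is integrated over the same sphere from which the samples are drawn. The contributions are the following.
\begin{enumerate}
\item We prove a guarantee for GDS that is uniform in the prior and the noise level, and is never weaker than \eqref{eq:old} or the bound from \cite{harshaw}. We extend it to regions with any number of voxels.
\item We show that the one-voxel guarantee has the correct leading constant for sparse budgets, on each sufficiently dense grid of moderate size. A second construction matches the dependence on the number of voxels.
\item Under the Gap Exponential Time Hypothesis (Gap-ETH), we show that no polynomial-time algorithm has a better leading constant over the class of bases considered.
\end{enumerate}

Section~\ref{sec:methods} gives the model and the guarantees. Section~\ref{sec:worst} presents the matching negative results, Section~\ref{sec:num} evaluates the bounds at HARDI budgets, and Section~\ref{sec:conc} discusses their scope. All proofs are in the supplemental material that follows.

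\section{Methods}\label{sec:methods}

\subsection{Statistical Model and Design Criterion}

Let $\phi=(\phi_1,\dots,\phi_J)\T$ be orthonormal for the uniform probability measure on $\sphere$. In voxel $v\in\{1,\dots,V\}$, the centered signal is a linear combination of the $\phi_j$ whose coefficient vector has law $\mathcal N(0,\Sigma_v)$. The covariance $\Sigma_v\succeq0$ is arbitrary. Each observation carries independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$, and each voxel is estimated by its conditional mean given its own data.

A design $P$ is a list of points from a finite candidate set $\A\subset\sphere$. Write $\Phi_P$ for the matrix with rows $\phi(p)\T$, $p\in P$. The posterior covariances and the total error reduction are
\[
C_v(P)=\Sigma_v-\Sigma_v\Phi_P\T(\Phi_P\Sigma_v\Phi_P\T+\sigma^2I)^{-1}\Phi_P\Sigma_v,
\qquad g(P)=\sum_{v=1}^V\tr\bigl(\Sigma_v-C_v(P)\bigr).
\]
Up to a constant factor, this is the criterion of \cite{cvz}. Starting from the empty design, GDS repeatedly appends a point that maximizes $g$, breaking ties arbitrarily. We also define
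\[
s=\max_{v,\;p\in\A}\frac{\phi(p)\T\Sigma_v\phi(p)}{\sigma^2},\qquad L=\max_{p\in\A}\|\phi(p)\|^2>0 .
\]

The greedy rule displayed in \cite{cvz} allows repeated directions, whereas the pseudocode there discards each selected direction. We treat both versions. Set $\theta=1$ if repetitions are allowed. Set $\theta=2$ if they are forbidden, in which case $m,M\le|\A|$. The same convention applies to $\widehat P_m$ and to the optimal $M$-point design $P_M^*$. The formulas in the abstract are for $\theta=1$.

\subsection{Candidate Directions}

The grid enters through one number. Let $R$ and a probability vector $(\omega_p)_{p\in\A}$ satisfy
\begin{equation}\label{eq:R}
\sum_{p\in\A}\omega_p\,\phi(p)\phi(p)\T\succeq\frac LR\,I,
\qquad\text{and, if }\theta=2,\quad \max_p\omega_p\le\frac1R .
\end{equation}
If no such pair exists, put $R=\infty$. Neither the prior nor the noise appears in \eqref{eq:R}.

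\subsubsection{Quadrature Grids}
For the even spherical harmonics up to order $\ell$, we have $J=(\ell+1)(\ell+2)/2$, and the addition theorem gives $\|\phi(p)\|^2=J$. Call $\A$ a \emph{quadrature grid} if it supports nonnegative weights that integrate all products $\phi_i\phi_j$ exactly. Every set with covering radius below a small constant times $1/\ell$ has this property \cite{mnw}. The sum in \eqref{eq:R} is then $I$, which also forces $\omega_pJ\le1$. Hence $R=J$ under both conventions.

\subsubsection{Other Gradient Tables}
If $\Phi_\A$ has rank $J$, uniform weights give $R=|\A|L/\lambda_{\min}(\Phi_\A\T\Phi_\A)$ for $\theta=1$. The same value is valid for $\theta=2$ when it is at most $|\A|$.

\subsubsection{The Cell Basis}
Divide $\sphere$ into $J$ cells of equal area, let $\phi_j$ be $\sqrt J$ times the indicator of cell $j$, and place one candidate in each cell. Again $R=J$ under both conventions.

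\subsection{Guarantees for Greedy q-Space Sampling}

\subsubsection{Sampling for One Voxel}

\begin{theorem}\label{thm:one}
Let $V=1$. For every prior, every $\sigma>0$ and all budgets $m,M\ge1$,
\begin{equation}\label{eq:new}
g(\widehat P_m)\ge\Bigl[1-\Bigl(1-\frac1D\Bigr)^m\Bigr]g(P_M^*)\ge\bigl(1-e^{-m/D}\bigr)g(P_M^*),
\end{equation}
where
\[
D=\min\Bigl\{\max\Bigl\{\theta M,\frac{M+\sqrt{MR}}2\Bigr\},\ (1+s)M\Bigr\}.
\]
\end{theorem}

The first entry in the minimum is the new bound. The second is essentially that of \cite{harshaw}, written with the parameter used in \cite{mussmann}. Since $s\le\rho_1\lambda_\psi^*/\sigma^2$, we always have $D\le D_0$. For finite $R$, the ratio $D_0/D$ diverges as $\sigma\to0$ or $\rho_K/\rho_1\to0$. On a quadrature grid with $\theta=1$ and $m=M\ge J$, the theorem gives the factor $1-1/e$ for every prior, although $g$ need not be submodular.

\subsubsection{Sampling for Multiple Voxels}

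\begin{theorem}\label{thm:many}
For any $V\ge1$, any priors and any $\sigma>0$, inequality \eqref{eq:new} holds with
\[
D=\min\Bigl\{\max\Bigl\{\theta M,\frac{VM+\sqrt{VMR}}2\Bigr\},\ \theta M+R,\ (1+s)M\Bigr\}.
\]
The last two entries remain valid if the voxels are given arbitrary nonnegative weights in $g$.
\end{theorem}

A single design for the whole white matter therefore has a guarantee that does not depend on the number of voxels. Both theorems are proved in Section S1.

\section{Worst-Case Study}\label{sec:worst}

\subsection{Least Favorable Priors}

Fix the basis, the candidate set, $V$ and $\theta$. Let $r(m,M)$ be the infimum of $g(\widehat P_m)/g(P_M^*)$ over all priors and noise levels with $g(P_M^*)>0$. The next result holds for every way of breaking ties.

\begin{theorem}\label{thm:sharp}
Let $M\ge2$ and $m+M\le J$.

(a) Let $V=1$. Take any basis and any set of $n$ candidates for which $\Phi_\A$ has rank $J$. If
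\[
\nu=\frac{\sqrt M+\sqrt{2\log(2n)}}{\sqrt{J-M}-\sqrt M-2}\in(0,1],
\qquad\text{then}\qquad r(m,M)\le\frac{2m\nu}{M-1}.
\]

(b) For the cell basis with $J=M+V(M-1)k^2$, where $k\ge1$ is an integer,
\[
r(m,M)\le\frac{2m}{V(M-1)+\sqrt{V(M-1)(J-M)}} .
\]
If instead $(J-M)/(M-1)$ is an integer not exceeding $V$, then $r(m,M)\le m/(J-M)$.
\end{theorem}

Together, Theorem~\ref{thm:one} and part (a) determine the worst case for spherical harmonics. Along any sequence of quadrature grids and budgets with $\log n=o(M)$ and $M=o(J)$,
\begin{equation}\label{eq:exact}
r(M,M)=(2+o(1))\sqrt{M/J}.
\end{equation}
For grids of size polynomial in $J$, the first condition is just $\log J=o(M)$. Part (b), with $m=M\to\infty$ and $M=o(J)$, matches each of the first two entries in Theorem~\ref{thm:many} to within a factor $1+o(1)$. The proof is in Section S2.

\subsection{Comparison With Other Algorithms}

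One might hope to avoid the loss in \eqref{eq:exact} by a more elaborate search. Gap-ETH asserts that, for some constants $c,c'>0$, no randomized algorithm running in time $O(2^{cn})$ distinguishes satisfiable 3-SAT formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates more than a fraction $c'$ of the clauses \cite{gapeth}.

\begin{theorem}\label{thm:hard}
Assume Gap-ETH. Fix $V\ge1$, $\gamma>0$, either value of $\theta$, and any function $F$. No algorithm with running time $F(M)\cdot(\text{input length})^{O(1)}$ returns, on every rational cell basis instance with $J\ge F(M)$, an $M$-point design $P$ satisfying
\[
g(P)\ge(2+\gamma)\sqrt{\frac{M}{VJ}}\;g(P_M^*).
\]
\end{theorem}

By Theorem~\ref{thm:many}, GDS achieves this inequality with $2-o(1)$ in place of $2+\gamma$ as $J/M\to\infty$. Section S3 contains the reduction.

\section{Evaluation at HARDI Budgets}\label{sec:num}

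Table~\ref{tab} evaluates \eqref{eq:new} for harmonics of order eight. For comparison, take the illustrative values $\rho_1/\rho_K=\rho_1\lambda_\psi^*/\sigma^2=100$ and $m=M=15$. Then \eqref{eq:old} guarantees a fraction below $0.001$, and \cite{harshaw} a fraction below $0.01$. The tabulated guarantees hold whatever these two ratios are.

\begin{table}[h]
\centering
\caption{Guaranteed fraction of the optimum on a quadrature grid, $J=45$, $m=M$ (rounded down)}\label{tab}
\begin{tabular}{lcccccc}
\hline
Budget $M$&5&10&15&20&30&45\\\hline
One voxel, $\theta=1$&0.40&0.48&0.52&0.55&0.59&0.63\\
One voxel, $\theta=2$&0.40&0.40&0.39&0.39&0.39&0.39\\
Any region, $\theta=1$&0.09&0.16&0.22&0.26&0.33&0.39\\
Any region, $\theta=2$&0.08&0.14&0.18&0.21&0.24&0.28\\\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}\label{sec:conc}

When the candidate directions cover the sphere, the quality of greedy sampling can be certified from the budget and the harmonic order alone. The certificate is available before a prior has been estimated or the scanner noise has been measured, and its leading constant is exact for sparse budgets.

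The results have several limits. As in \cite{cvz}, they concern the reduction in error under the assumed model, and they do not give a multiplicative bound on the remaining error. The sharpness statements are asymptotic, so the entries of Table~\ref{tab} may be improvable. Theorem~\ref{thm:sharp}(a) applies to spherical harmonics, but Theorems~\ref{thm:sharp}(b) and~\ref{thm:hard} use the cell basis. Extending these two results to harmonics, and finding the exact ratio when $M$ is proportional to $J$, are left open.

\section*{Supplemental Material}

\subsection*{S1. Proof of Theorems \ref{thm:one} and \ref{thm:many}}

Theorem~\ref{thm:one} follows from the case $V=1$ of Theorem~\ref{thm:many}. Fix a current design $S$ and write $C_v=C_v(S)$. The admissible points form the set $\B=\A$ if $\theta=1$, and $\B=\A\setminus S$ if $\theta=2$. The gain from one more point in voxel $v$, and the greedy gain, are
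\[
\delta_v(p)=\frac{\phi(p)\T C_v^2\phi(p)}{\phi(p)\T C_v\phi(p)+\sigma^2},\qquad
\delta=\max_{p\in\B}\sum_v\delta_v(p).
\]
We will show that every list $T$ of at most $M$ admissible points satisfies
\begin{equation}\label{eq:step}
G:=g(S\cup T)-g(S)\le D\delta,
\end{equation}
where the union means concatenation. The standard recursion \cite{nwf,dk11} then completes the proof. Indeed, take $T=P_M^*$ if $\theta=1$, and $T=P_M^*\setminus S$ if $\theta=2$. Monotonicity of $g$ gives $g(P_M^*)-g(S)\le D\delta$. The gap to $g(P_M^*)$ after a greedy step is thus at most $1-1/D$ times the gap before it, and $D\ge1$.

Put $\Gamma_v=\sigma^{-2}C_v^{1/2}\Phi_T\T\Phi_TC_v^{1/2}$ and $Q_v=\Gamma_v(I+\Gamma_v)^{-1}$. Gaussian conditioning gives
\[
G=\sum_v\tr(Q_vC_v),\qquad 0\preceq Q_v\preceq I,\qquad Q_v\preceq\Gamma_v .
\]
By the definition of $\delta_v$,
\begin{equation}\label{eq:lin}
\tr(\Gamma_vC_v)=\sum_{p\in T}\Bigl(1+\frac{\phi(p)\T C_v\phi(p)}{\sigma^2}\Bigr)\delta_v(p).
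\end{equation}
Since $C_v\preceq\Sigma_v$, it follows that
\begin{equation}\label{eq:snr}
\tr(Q_vC_v)\le(1+s)\sum_{p\in T}\delta_v(p).
\end{equation}
This proves $G\le(1+s)M\delta$ and settles the cases $\delta=0$ and $R=\infty$. Assume from now on that $\delta>0$ and $R<\infty$, and set
\[
\varepsilon=\sigma^2/L,\qquad\varepsilon_0=(\theta-1)\varepsilon .
\]

\begin{lemma}\label{lem:avg}
Let $c_{v1},\dots,c_{vJ}$ be the eigenvalues of $C_v$. For every function $h\ge0$ on $[0,\infty)$,
\[
\sum_{j:\,c_{vj}>\varepsilon_0}h(c_{vj})\Bigl(1-\frac{\varepsilon_0}{c_{vj}}\Bigr)
\le\frac RL\sum_{p\in\B}\omega_p\,\phi(p)\T h(C_v)\phi(p).
\]
\end{lemma}

\begin{IEEEproof}
Let $u$ be a unit eigenvector with eigenvalue $c>\varepsilon_0$. It suffices to show that $\sum_{p\in\B}\omega_p(u\T\phi(p))^2\ge(L/R)(1-\varepsilon_0/c)$. For $\theta=1$ this is \eqref{eq:R}. For $\theta=2$, let $H=\Phi_S\Sigma_v\Phi_S\T$. Then
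\[
c\,\Phi_Suu\T\Phi_S\T\preceq\Phi_SC_v\Phi_S\T=\sigma^2H(H+\sigma^2I)^{-1}\preceq\sigma^2I,
\]
so $\|\Phi_Su\|^2\le\sigma^2/c$. As $\omega_p\le1/R$, the points of $S$ contribute at most $\sigma^2/(Rc)=(L/R)\varepsilon_0/c$ to the sum over $\A$. Subtract this from the lower bound $L/R$ in \eqref{eq:R}.
\end{IEEEproof}

\medskip\noindent\emph{The bound $G\le(\theta M+R)\delta$.}
Let $h(c)=c^2/(c+\varepsilon)$, and fix $v$ and $p$. Let $u_j$ be orthonormal eigenvectors of $C_v$. Define a probability distribution by placing mass $(u_j\T\phi(p))^2/L$ at $c_{vj}$ and the remaining mass at $0$. Under this distribution, $\delta_v(p)=\mathbb E[c^2]/\mathbb E[c+\varepsilon]$. Both $h(c)$ and $c+\varepsilon$ are increasing, so Chebyshev's association inequality gives $\mathbb E[c^2]\ge\mathbb E[h(c)]\,\mathbb E[c+\varepsilon]$. That is,
\begin{equation}\label{eq:cheb}
\phi(p)\T h(C_v)\phi(p)\le L\,\delta_v(p).
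\end{equation}
Split $c=h_1(c)+h_2(c)$, where $h_2(c)=c(c-\varepsilon_0)_+/(c+\varepsilon)$. Then $h_2\ge0$ and $0\le h_1(c)\le\theta\varepsilon c/(c+\varepsilon)$. From $Q_v\preceq\Gamma_v$ and \eqref{eq:cheb},
\[
\tr\bigl(Q_vh_1(C_v)\bigr)\le\frac1{\sigma^2}\sum_{p\in T}\phi(p)\T C_vh_1(C_v)\phi(p)
\le\frac\theta L\sum_{p\in T}\phi(p)\T h(C_v)\phi(p)\le\theta\sum_{p\in T}\delta_v(p).
\]
Also $\tr(Q_vh_2(C_v))\le\tr h_2(C_v)$, and the latter is the left side of Lemma~\ref{lem:avg} for our $h$. Using \eqref{eq:cheb} again,
\begin{equation}\label{eq:voxel}
\tr(Q_vC_v)\le\theta\sum_{p\in T}\delta_v(p)+R\sum_{p\in\B}\omega_p\delta_v(p).
\end{equation}
Summing over $v$ gives the bound. Inequalities \eqref{eq:snr} and \eqref{eq:voxel} hold voxel by voxel, so they can also be summed with nonnegative weights.

\medskip\noindent\emph{The bound $G\le\kappa M\delta$, where $b=\sqrt{VR/M}$ and $\kappa=\max\{\theta,(V+b)/2\}$.}
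We derive one estimate suited to high noise and one suited to low noise, and then interpolate. Define $z>1$ by $\varepsilon/\delta=z/(z-1)^2$.

For $p\in\B$, let $y=\phi(p)\T C_v\phi(p)/\sigma^2$. Cauchy--Schwarz gives
\[
\sigma^4y^2\le L\,\phi(p)\T C_v^2\phi(p)\le L\delta\sigma^2(1+y).
\]
Thus $y^2/(1+y)\le(z-1)^2/z$, which means $1+y\le z$. By \eqref{eq:lin},
\begin{equation}\label{eq:Z}
\sum_v\tr(\Gamma_vC_v)\le zM\delta .
\end{equation}
This finishes the proof if $z\le\kappa$. Suppose that $z>\kappa$.

For $p\in\B$, expanding the square and using the definition of $\delta_v(p)$ gives
\[
\bigl\|\bigl(C_v-\tfrac12\delta_v(p)I\bigr)\phi(p)\bigr\|^2
=\sigma^2\delta_v(p)+\tfrac14\delta_v(p)^2\|\phi(p)\|^2
\le L\,\delta_v(p)\bigl(\varepsilon+\tfrac\delta4\bigr).
\]
Now take $h(c)=(c-\delta/2)_+^2$. Since $\delta_v(p)\le\delta$, we have $h(c)\le(c-\delta_v(p)/2)^2$. For $c>\varepsilon_0$ we also have $h(c)(1-\varepsilon_0/c)\ge(c-\delta/2-\varepsilon_0)_+^2$. Lemma~\ref{lem:avg}, summed over $v$, therefore yields
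\begin{equation}\label{eq:spec}
\sum_{v,j}\bigl(c_{vj}-\tfrac\delta2-\varepsilon_0\bigr)_+^2
\le R\delta\bigl(\varepsilon+\tfrac\delta4\bigr)=R\delta^2\Bigl(\frac12+\frac1{z-1}\Bigr)^2 .
\end{equation}
Let $\Pi_v$ be the orthogonal projection onto the range of $\Gamma_v$. Its rank is at most $M$, so $\sum_v\tr(\Pi_vC_v)$ is bounded by a sum of at most $VM$ of the eigenvalues $c_{vj}$. By \eqref{eq:spec} and Cauchy--Schwarz,
\[
\frac1{M\delta}\sum_v\tr(\Pi_vC_v)\le\frac{V+b}2+\frac b{z-1}+(\theta-1)\frac{Vz}{(z-1)^2}.
\]
The last two terms sum to at most $\kappa^2/(z-\kappa)$. For $\theta=1$, this follows from $b\le2\kappa-1\le\kappa^2$ and $\kappa\ge1$. For $\theta=2$, we have $z>\kappa\ge2$, so $z/(z-1)^2\le1/(z-2)\le1/(z-\kappa)$ and $b+V\le2\kappa\le\kappa^2$. In either case,
\begin{equation}\label{eq:X}
\sum_v\tr(\Pi_vC_v)\le\Bigl(\kappa+\frac{\kappa^2}{z-\kappa}\Bigr)M\delta=\frac{\kappa z}{z-\kappa}\,M\delta .
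\end{equation}

Finally, for real $\alpha$ and $t\ge0$,
\[
\alpha^2+(1-\alpha)^2t-\frac t{1+t}=\frac{(\alpha-(1-\alpha)t)^2}{1+t}\ge0 .
\]
Hence $Q_v\preceq\alpha^2\Pi_v+(1-\alpha)^2\Gamma_v$. Choose $\alpha=1-\kappa/z$ and apply \eqref{eq:Z} and \eqref{eq:X}:
\[
G\le\Bigl(\frac{\kappa(z-\kappa)}z+\frac{\kappa^2}z\Bigr)M\delta=\kappa M\delta .
\]
This proves \eqref{eq:step}, and with it both theorems.\hfill$\blacksquare$

\subsection*{S2. Proof of Theorem \ref{thm:sharp}}

Let $E_P$ be the span of $\{\phi(p):p\in P\}$, and let $\Pi_E$ denote orthogonal projection onto a subspace $E$. As $\sigma\to0$, the gain of $P$ in a voxel with prior covariance $AA\T$ converges to the noiseless gain
\[
G_0(A,P)=\|A\,\Pi_{A\T E_P}\|_F^2 .
\]
This function is continuous at every $A$ for which $A\T$ is injective on $E_P$.

We first plant $M$ directions that are very informative together but are ignored by GDS. The mechanism is that of suppressor variables in regression; see \cite{dk08}. Assume that $\Phi_\A$ has rank $J$. Choose an $M$-point design $P^\circ$ whose span $E^\circ=E_{P^\circ}$ has dimension $M$, and put $Y=(E^\circ)^\perp$.

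\begin{lemma}\label{lem:plant}
Let $m+M\le J$. For each $v$, let $\Sigma_v^\circ\succeq0$ have range $Y$ and act as the identity on a subspace $W_v\subset Y$ of dimension $M-1$. Put $g^\circ(P)=\sum_vG_0((\Sigma_v^\circ)^{1/2},P)$. Then
\[
r(m,M)\le\frac{\max_{|P|=m}g^\circ(P)}{V(M-1)} .
\]
\end{lemma}

\begin{IEEEproof}
Call $P$ \emph{regular} if $|P|\le m$ and $\dim(E_P\cap E^\circ)\le1$. There are finitely many regular designs. We can therefore choose a unit vector $f\in E^\circ$ that is orthogonal to none of the lines $E_P\cap E^\circ$ arising from them. Let $T_v$ map $W_v$ isometrically onto $E^\circ\cap f^\perp$ and vanish on $W_v^\perp$. For $\eta,\tau>0$, define
\[
A_v=(I+\tau T_v)(\Sigma_v^\circ)^{1/2}+\eta ff\T,\qquad\Sigma_v=A_vA_v\T .
\]
Then $A_v\T E^\circ=W_v\oplus\R f$. For $w\in W_v$ we have $\|A_vw\|^2=(1+\tau^2)\|w\|^2$. Hence $G_0(A_v,P^\circ)\ge M-1$.

Let $P$ be regular. At $\tau=0$ and $\eta>0$, the kernel of $A_v\T$ is $E^\circ\cap f^\perp$, which meets $E_P$ only in $0$. So $G_0(A_v,P)$ is continuous at $\tau=0$. Now set $\tau=0$. If $E_P\cap E^\circ=\{0\}$, the gain is also continuous at $\eta=0$. Otherwise $A_v\T E_P=(\Sigma_v^\circ)^{1/2}E_P\oplus\R f$, and the gain equals $G_0((\Sigma_v^\circ)^{1/2},P)+\eta^2$. Given $\beta>0$, we may thus choose $\eta$, then $\tau$, then $\sigma$ so small that
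\[
g(P^\circ)\ge V(M-1)-\beta,\qquad |g(P)-g^\circ(P)|\le\beta\quad\text{for all regular }P .
\]

Let $\lambda$ be the smallest positive eigenvalue among the $\Sigma_v^\circ$, and take $\beta<\lambda/2$. We claim that GDS keeps $E_P\cap E^\circ=\{0\}$ for $m$ steps. Suppose this holds and $|P|<m$. Every one-point extension of $P$ is then regular. Appending a point with $\phi(p)\in E_P+E^\circ$ leaves $g^\circ$ unchanged. Appending any other point enlarges each $(\Sigma_v^\circ)^{1/2}E_P$ by one dimension inside $Y$, so it increases $g^\circ$ by at least $\lambda$. A point of the second kind exists because $\dim(E_P+E^\circ)<J$. Since $2\beta<\lambda$, GDS selects such a point, and the claim follows.

Consequently $\widehat P_m$ is regular, and $g(\widehat P_m)\le g^\circ(\widehat P_m)+\beta$. The points of $P^\circ$ are distinct, so $g(P_M^*)\ge g(P^\circ)$ under both conventions. Let $\beta\to0$.
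\end{IEEEproof}

\medskip\noindent\emph{Part (a).}
Let $Z$ have $M-1$ independent standard Gaussian columns in $Y$, and let $W$ be their span. For each of the at most $n^m$ designs of size $m$, let the columns of $U_P$ be an orthonormal basis of $\Pi_YE_P$. We use two standard bounds \cite{ds}. For a standard Gaussian $a\times b$ matrix $X$ and $t>0$, each of the events
\[
\|X\|_F>\sqrt{ab}+t,\qquad\sigma_{\min}(X)<\sqrt a-\sqrt b-t\quad(a\ge b)
\]
has probability at most $e^{-t^2/2}$. With probability at least $1-\frac12-e^{-2}>0$, it follows that
\[
\sigma_{\min}(Z)\ge\sqrt{J-M}-\sqrt M-2,\qquad
\|U_P\T Z\|_F\le\sqrt{mM}+\sqrt{2m\log(2n)}\quad\text{for all }P .
\]
Fix such a $Z$. Since $\Pi_W\preceq ZZ\T/\sigma_{\min}(Z)^2$, we have $\|\Pi_WU_P\|_F^2\le m\nu^2$. Take $\Sigma^\circ=\nu\Pi_Y+(1-\nu)\Pi_W$. Then
\[
g^\circ(P)=\tr\bigl[(U_P\T\Sigma^\circ U_P)^{-1}U_P\T(\Sigma^\circ)^2U_P\bigr]
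\le\nu^{-1}\bigl(m\nu^2+\|\Pi_WU_P\|_F^2\bigr)\le2m\nu .
\]
Lemma~\ref{lem:plant} gives part (a).

\medskip\noindent\emph{Part (b).}
The following block will also be used in Section S3.

\begin{lemma}\label{lem:block}
Let $\nu=1/(1+k)$, $u=k^{-1}(1,\dots,1)\T\in\R^{k^2}$ and $\Omega_k=\nu I+(1-\nu)uu\T$. Observing any $j$ coordinates of a $\mathcal N(0,\Omega_k)$ vector without noise reduces its total variance by at most $2j/(1+k)$.
\end{lemma}

\begin{IEEEproof}
We have $\Omega_k^2=\nu^2I+(1-\nu^2)uu\T$. For $j\ge1$, diagonalizing the $j\times j$ principal submatrices of $\Omega_k$ and $\Omega_k^2$ shows that the reduction is $(j-1)\nu+\chi(j/k^2)$, where
\[
\chi(x)=\frac{\nu^2+(1-\nu^2)x}{\nu+(1-\nu)x}=1+\nu-\frac{\nu}{\nu+(1-\nu)x}.
\]
The function $\chi$ is concave, with $\chi(0)=\nu$ and $\chi(k^{-2})=2\nu$. Hence $\chi(j/k^2)\le(j+1)\nu$.
\end{IEEEproof}

Let $P^\circ$ consist of the first $M$ cells. Divide the remaining cells into $V(M-1)$ blocks of size $k^2$, and assign $M-1$ blocks to each voxel. Let $\Sigma_v^\circ$ be block diagonal, equal to $\Omega_k$ on the blocks of voxel $v$, to $\beta I$ on the other blocks, and to zero on the first $M$ cells. Since $\Omega_ku=u$, Lemma~\ref{lem:plant} applies for every $\beta>0$. Lemma~\ref{lem:block} gives $g^\circ(P)\le2m/(1+k)+mV\beta$. Letting $\beta\to0$, we obtain
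\[
r(m,M)\le\frac{2m}{V(M-1)(1+k)},
\]
which is the first assertion. For the second, use $k=1$ in $(J-M)/(M-1)$ voxels, and give the remaining voxels zero covariance.\hfill$\blacksquare$

\subsection*{S3. Proof of Theorem \ref{thm:hard}}

We use two published results, which are also combined in the hardness proof for densest subgraph in \cite{gapeth}.
\begin{enumerate}
\item \cite[Theorem 5.12]{gapeth}: Under Gap-ETH there are $c_0,w_0>0$ such that, for all integers $q\ge w\ge w_0$, no algorithm running in time $O_{q,w}(x^{c_0\sqrt w})$ distinguishes $x$-vertex graphs containing a $q$-clique from those containing no complete bipartite subgraph $K_{w,w}$.
\item \cite{kst}: A $K_{w,w}$-free graph on $x$ vertices has average degree at most $2x^{1-1/w}+w$.
\end{enumerate}
Fix $\alpha\in(0,1/3)$ with $(2+\gamma)(1-3\alpha)>2$. The integer $w$ is chosen at the end. Put $M=\binom q2$ and $t=\lceil\alpha q\rceil$, with $q\ge w$ so large that
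\begin{equation}\label{eq:q}
qt\le3\alpha M,\qquad\alpha q>2(q/\alpha)^{1-1/w}+w .
\end{equation}

\medskip\noindent\emph{Construction.}
Number the edges of the input graph $1,\dots,N$. For edge $i$, let $a_i=(1,i,\dots,i^{M-1})\T$. Let $b_i$ have one block of $t$ coordinates for each vertex, equal to $(1,i,\dots,i^{t-1})\T$ at the two endpoints of $i$ and to zero elsewhere.

For a set of at most $M$ edges, write $A$ and $B$ for the matrices with rows $a_i\T$ and $b_i\T$. Both have squared Frobenius norm at most $H=2M^2N^{2M}$. If either has independent rows, its Gram determinant is a positive integer, so its Gram matrix is $\succeq H^{1-M}I$. Set $\eta=N^{-2}H^{-M}$.

The instance has one cell for each edge and $VM$ blocks of $N^2$ further cells, so $J=N+VMN^2$. Each voxel is assigned $M$ blocks. Its coefficients on these blocks are independent $\mathcal N(0,\Omega_N)$ vectors, and its coefficients on the other blocks vanish. The inner products of its $M$ block vectors with $u$ form a vector $\xi\sim\mathcal N(0,I_M)$. Its coefficient on edge cell $i$ is
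\[
\eta\,b_i\T\zeta+\eta^2a_i\T\xi,
\]
where $\zeta$ is an independent standard Gaussian vector. Take $\sigma^2=J\eta^6$. After division by $\sqrt J$, an observation is one coefficient plus noise of standard deviation $\eta^3$. All covariances are rational, with $O_q(\log N)$ bits per entry. The construction takes polynomial time, with an exponent independent of $q$ and $w$.

\medskip\noindent\emph{Graphs with a $q$-clique.}
Observe the $M$ edges of the clique. Then $A$ is an invertible Vandermonde matrix and $B$ has rank at most $qt$. Choose a matrix $Z$ with $M-qt$ orthonormal columns and $Z\T B=0$. Applying $\eta^{-2}Z\T$ to the observations gives $Z\T A\xi$ plus independent noise with covariance $\eta^2I$. Since $Z\T AA\T Z\succeq H^{1-M}I$, this reduces the total variance of $\xi$ by at least $(M-qt)/(1+\eta^2H^{M-1})$. The entries of $\xi$ are coordinates of the coefficient vector along orthonormal directions. Therefore
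\begin{equation}\label{eq:yes}
g(P_M^*)\ge\frac{(1-3\alpha)VM}{1+N^{-4}} .
\end{equation}

\medskip\noindent\emph{Graphs with no $K_{w,w}$.}
Any set of at most $M$ of the $b_i$ is linearly independent. To see this, consider the subgraph formed by the support of a linear dependence. Any $t$ or fewer distinct Vandermonde vectors in $\R^t$ are independent, so every vertex of this subgraph has degree greater than $t$. The subgraph therefore has at most $2M/t\le q/\alpha$ vertices and average degree greater than $\alpha q$. This contradicts the second cited result and \eqref{eq:q}.

Now take any $M$-point design. Removing the noise can only increase its gain, and repetitions can then be discarded. In one voxel, the total variance of all edge coefficients is at most $2N\eta^2H\le2N^{-3}$. It remains to bound the gain on the vector $x$ of block coefficients.

Condition first on the selected block cells. By Lemma~\ref{lem:block}, this gains at most $2/N$ per selected cell in the blocks of this voxel. The conditional covariance of $x$ is $\preceq I$, and $\zeta$ remains independent of $x$. The selected edge observations, divided by $\eta$, are $o=B\zeta+\eta A\xi$. Conditionally,
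\[
\operatorname{Cov}(o)\succeq BB\T\succeq H^{1-M}I,\qquad\|\operatorname{Cov}(o,x)\|_F^2\le\eta^2H .
\]
They thus gain at most a further $\eta^2H^M\le N^{-4}$ on $x$. Each block belongs to one voxel, so summing over voxels gives
\begin{equation}\label{eq:no}
g(P_M^*)\le\frac{2M}N+\frac{3V}{N^3}.
\end{equation}

\medskip\noindent\emph{Distinguishing the two cases.}
Suppose the algorithm in the theorem exists. For fixed $q$ and $N\to\infty$, we have $J\ge F(M)$ eventually, and $\sqrt{M/(VJ)}=(1-o(1))/(VN)$. By \eqref{eq:yes}, on a graph with a $q$-clique the algorithm returns a design with gain at least
\[
(2+\gamma)(1-3\alpha)(1-o(1))\,M/N .
\]
For large $N$ this exceeds the right side of \eqref{eq:no}. The gain is rational and can be evaluated in polynomial time, and graphs with boundedly many edges can be handled directly. We have therefore distinguished the two classes of graphs in polynomial time, with an exponent independent of $q$ and $w$. Choosing $w\ge w_0$ so that $c_0\sqrt w$ exceeds this exponent contradicts the first cited result.\hfill$\blacksquare$

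\end{document}
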